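\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=black,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}

\title[A Termwise Proof of the Error Estimate for Learned NLS Dynamics]{A Termwise Proof of the Error Estimate for Learned Cubic Nonlinear Schr\"odinger Dynamics on Periodic Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider frequency-restricted approximations to the cubic nonlinear Schr\"odinger (NLS) equation on a flat two-dimensional torus. An estimate of Oguadimma, Obieke, and Yu bounds their $H^s$ error, $s>1$, by the initial error, a residual, and a term of order $T/K$, where $T$ is the final time and $K$ is the cutoff. We give a short, self-contained proof, with an explicit constant. A pointwise inequality for each triple of interacting modes absorbs the cutoff into the error, so that stability and truncation are handled in one step. The argument uses no energy identity, no low--high decomposition of the solution, and no product estimate above the level $H^s$.
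\end{abstract}

\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{sec:intro}

The cubic nonlinear Schr\"odinger (NLS) equation describes the envelopes of weakly nonlinear waves in optics, fluids, and plasmas \cite{SS}. On a torus, its transfer of energy to small scales depends on the arithmetic of the aspect ratio \cite{HPSW}. Oguadimma, Obieke, and Yu \cite{OOY} recently trained a Fourier neural operator \cite{Li} to reproduce this dependence. Their main theoretical result, \cite[Theorem~3.1]{OOY}, is an a posteriori estimate: a learned solution with frequencies at most $K$ stays close to the exact solution in $H^s$ if its initial error and residual are small and $K$ is large.

Estimates of this kind have a long history. Morosi and Pizzocchero \cite{MP} bound the error of an approximate solution of an abstract semilinear equation by its initial and differential errors. Frequency-filtered NLS equations on $\R^d$ are compared with the full equation by Carles \cite{Carles} and by Ostermann, Rousset, and Schratz \cite{ORS}. The proofs in \cite{Carles,ORS,OOY} all rest on two separate nonlinear estimates, a Lipschitz bound for the nonlinearity and a bound for the terms that the cutoff discards.

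In this paper, we prove the theorem of \cite{OOY} with one nonlinear estimate. The Lipschitz bound comes from telescoping a product, which places the error on each factor in turn. The cutoff has the same structure. If an interaction $k=k_1-k_2+k_3$ is discarded, then $1\le(|k_1|+|k_2|+|k_3|)/K$, which places the multiplier $|k_j|/K$ on each factor in turn. Both effects are therefore carried by the single sequence
\[
d_k=\bigl|\widehat\psi_k-\widehat\psi^{\,\theta}_k\bigr|+\frac{|k|}{K}\,\bigl|\widehat\psi_k\bigr|,
\]
where $\psi$ is the exact solution and $\psi^\theta$ the learned one. The Cauchy--Schwarz and Gr\"onwall inequalities finish the proof. These ingredients are classical, and our contribution is to merge the two estimates before any norm is taken. The argument treats all $k\in\Z^2$ alike. It thus also controls the modes beyond the cutoff, which enter the statement in \cite{OOY} but not the energy estimate given there.

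The paper has the following structure. Section~\ref{sec:prelim} fixes notation, proves the one lemma that we need, and reviews the earlier arguments. Section~\ref{sec:oplearn} states and proves the error estimate, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

This section sets up the problem in the notation of \cite{OOY}.

\subsection{Fourier Transforms and Function Spaces}

Let $\T^2=(\R/2\pi\Z)^2$. We expand functions as $f(x,y)=\sum_{k=(m,\ell)\in\Z^2}\widehat f_k\,e^{i(mx+\ell y)}$ and set
\[
\|a\|_{h^s}^2=\sum_{k\in\Z^2}\langle k\rangle^{2s}|a_k|^2,
\qquad
\|f\|_{H^s}=\|\widehat f\,\|_{h^s},
\qquad
\langle k\rangle=(1+|k|^2)^{1/2}.
\]
For $K>0$, let $\Lambda_K=\{(m,\ell)\in\Z^2:|m|,|\ell|\le K\}$, and let $P_{\le K}$ be the orthogonal projection onto these frequencies. The set of triples that interact to produce the frequency $k$ is
\[
\Gamma_k=\{(k_1,k_2,k_3)\in(\Z^2)^3:\ k_1-k_2+k_3=k\}.
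\]

\subsection{A Useful Estimate}

The following lemma is the sequence form of the algebra property of $H^s$. Its proof is the classical Cauchy--Schwarz argument for weighted convolution algebras; compare \cite{Wermer,Strichartz}.

\begin{lemma}[Trilinear estimate]\label{lem:tri}
Let $s>1$, so that $\sigma_s:=\sum_{n\in\Z^2}\langle n\rangle^{-2s}<\infty$. For nonnegative sequences $a,b,c\in h^s$,
\[
\Bigl\|\Bigl\{\sum_{\Gamma_k}a_{k_1}b_{k_2}c_{k_3}\Bigr\}_{k}\Bigr\|_{h^s}
\le 3^s\sigma_s\,\|a\|_{h^s}\|b\|_{h^s}\|c\|_{h^s}.
\]
\end{lemma}

\begin{proof}
Put $w_k=\langle k\rangle^{2s}$. On $\Gamma_k$ we have $\langle k\rangle\le\langle k_1\rangle+\langle k_2\rangle+\langle k_3\rangle$, so $w_k\le3^{2s-1}(w_{k_1}+w_{k_2}+w_{k_3})$ by convexity. Any two entries of a triple in $\Gamma_k$ determine the third, and hence $\sum_{\Gamma_k}w_k/(w_{k_1}w_{k_2}w_{k_3})\le3^{2s}\sigma_s^2$. By the Cauchy--Schwarz inequality,
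\[
w_k\Bigl(\sum_{\Gamma_k}a_{k_1}b_{k_2}c_{k_3}\Bigr)^2
\le3^{2s}\sigma_s^2\sum_{\Gamma_k}(w_{k_1}a_{k_1}^2)(w_{k_2}b_{k_2}^2)(w_{k_3}c_{k_3}^2).
\]
Summing over $k$ gives the claim, since the sets $\Gamma_k$ partition $(\Z^2)^3$.
\end{proof}

\subsection{The Model}

For $\omega>0$, let $\Delta_\omega=\partial_x^2+\omega^2\partial_y^2$ and $\lambda_k=m^2+\omega^2\ell^2$. In Fourier variables, the cubic defocusing equation $i\partial_t\psi+\Delta_\omega\psi=|\psi|^2\psi$ on $\T^2$ reads
\begin{equation}\label{eq:mode}
i\partial_t\widehat\psi_k-\lambda_k\widehat\psi_k
=\sum_{\Gamma_k}\widehat\psi_{k_1}\overline{\widehat\psi_{k_2}}\widehat\psi_{k_3},
\qquad k\in\Z^2.
\end{equation}
By Lemma~\ref{lem:tri}, the series converges absolutely when $\psi(t)\in H^s$ with $s>1$. Throughout, Fourier coefficients are absolutely continuous in time, and differential equations hold almost everywhere. This convention includes classical and mild solutions.

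\subsection{Known Theoretical Results}\label{sec:known}

We describe the closest arguments for comparison only. None of them is used below. Write $F(f)=|f|^2f$.

The proof in \cite{OOY} introduces a truncated convolution operator and splits the right side of \eqref{eq:mode} according to whether some input frequency leaves $\Lambda_K$. It then derives an energy identity on $\Lambda_K$, bounds a nonlinear difference by the algebra property, bounds a truncation term by the algebra property and Bernstein's inequality, and applies Gr\"onwall's inequality.

The shortest earlier scheme that we know is that of \cite[Proposition~3.1]{Carles}, written there for a different filter on $\R^d$. Adapted to the present problem, it inserts
\[
F(\psi)-P_{\le K}F(\psi^\theta)
=P_{\le K}\bigl(F(\psi)-F(\psi^\theta)\bigr)+(I-P_{\le K})F(\psi)
\]
into Duhamel's formula. The first term needs telescoping and the product estimate in $H^s$. The second needs a tail estimate for $I-P_{\le K}$ and the product estimate in $H^{s+1}$. A similar splitting, into three terms, gives the $L^2$ bound of \cite[Corollary~5.4]{ORS}. In the proof below, the work required for the first term disposes of both.

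\section{Operator Learning: The Error Estimate}\label{sec:oplearn}

The estimate does not depend on the architecture or the training of the network. We therefore call any function $\psi^\theta$ on $[0,T]\times\T^2$ a \emph{learned solution} if its Fourier coefficients are absolutely continuous and vanish outside $\Lambda_K$. As in \cite{OOY}, its residual is
\begin{equation}\label{eq:res}
r^\theta_k
=i\partial_t\widehat\psi^{\,\theta}_k-\lambda_k\widehat\psi^{\,\theta}_k
-\sum_{\Gamma_k}\widehat\psi^{\,\theta}_{k_1}\overline{\widehat\psi^{\,\theta}_{k_2}}\widehat\psi^{\,\theta}_{k_3},
\qquad k\in\Lambda_K,
\end{equation}
where only triples in $\Lambda_K^3$ contribute. We set $r^\theta_k=0$ for $k\notin\Lambda_K$.

\begin{theorem}[{Error estimate, \cite[Theorem~3.1]{OOY}}]\label{thm:main}
Let $\omega,T,K>0$ and $s>1$. Let $\psi$ solve \eqref{eq:mode} on $[0,T]$, let $\psi^\theta$ be a learned solution with residual $r^\theta$, and suppose that
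\begin{equation}\label{eq:M}
\sup_{0\le t\le T}\bigl(\|\psi(t)\|_{H^{s+1}}+\|\psi^\theta(t)\|_{H^s}\bigr)\le M.
\end{equation}
Then, with $C_s=3^{s+1}\sigma_s$,
\begin{equation}\label{eq:err}
\sup_{0\le t\le T}\|\psi(t)-\psi^\theta(t)\|_{H^s}
\le e^{C_sM^2T}\left[\|\psi(0)-\psi^\theta(0)\|_{H^s}
+\int_0^T\|r^\theta(\tau)\|_{h^s}\,d\tau+\frac{C_sM^3T}{K}\right].
\end{equation}
\end{theorem}

\begin{proof}
Write $u=\widehat\psi$, $v=\widehat\psi^{\,\theta}$, $z=u-v$, and $E(t)=\|z(t)\|_{h^s}$. The function $E$ is measurable and at most $M$. Let $\chi_k$ be the indicator of $\Lambda_K$. Subtracting \eqref{eq:res} from \eqref{eq:mode} gives, for every $k\in\Z^2$,
\begin{equation}\label{eq:z}
i\partial_tz_k-\lambda_kz_k=G_k-r_k^\theta,
\qquad
G_k:=\sum_{\Gamma_k}(U-\chi_kV),
\end{equation}
where $U=u_{k_1}\overline{u_{k_2}}u_{k_3}$ and $V=v_{k_1}\overline{v_{k_2}}v_{k_3}$.

\medskip
\noindent\textbf{Termwise bound.}
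Set
\[
b_k=|u_k|+|v_k|,
\qquad
d_k=|z_k|+\frac{|k|}{K}|u_k|.
\]
By \eqref{eq:M}, $\|b\|_{h^s}\le M$ and $\|d\|_{h^s}\le E+M/K$. On $\Gamma_k$,
\begin{equation}\label{eq:key}
\begin{aligned}
|U-\chi_kV|
&\le|U-V|+\frac{|k_1|+|k_2|+|k_3|}{K}\,|U|\\
&\le d_{k_1}b_{k_2}b_{k_3}+b_{k_1}d_{k_2}b_{k_3}+b_{k_1}b_{k_2}d_{k_3}.
\end{aligned}
\end{equation}
The first inequality holds because either $\chi_k=1$, or $\chi_k=0$ and $K<|k|\le|k_1|+|k_2|+|k_3|$. The second follows from
\[
U-V=z_{k_1}\overline{u_{k_2}}u_{k_3}+v_{k_1}\overline{z_{k_2}}u_{k_3}+v_{k_1}\overline{v_{k_2}}z_{k_3}
\]
by pairing the $j$th term with $|k_j||U|/K$. Summing \eqref{eq:key} over $\Gamma_k$ and applying Lemma~\ref{lem:tri}, we obtain
\begin{equation}\label{eq:G}
\|G\|_{h^s}\le C_s\|b\|_{h^s}^2\|d\|_{h^s}\le C_sM^2\Bigl(E+\frac MK\Bigr).
\end{equation}

\medskip
\noindent\textbf{Integration and Gr\"onwall.}
Since $\lambda_k$ is real, \eqref{eq:z} gives $|\partial_t(e^{i\lambda_kt}z_k)|=|G_k-r^\theta_k|$, so that $|z_k(t)|\le|z_k(0)|+\int_0^t|G_k-r_k^\theta|\,d\tau$. Let $B$ denote the bracket in \eqref{eq:err}. Minkowski's inequality and \eqref{eq:G} yield
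\[
E(t)\le B+C_sM^2\int_0^tE(\tau)\,d\tau=:Y(t),
\qquad 0\le t\le T.
\]
Thus $Y'\le C_sM^2Y$ almost everywhere and $Y(0)=B$. It follows that $E(t)\le Y(t)\le e^{C_sM^2t}B$, which gives \eqref{eq:err}.
\end{proof}

\begin{remark}[The hypothesis on $\psi^\theta$]
The statement in \cite{OOY} describes $\psi^\theta$ as the learned solution of
\[
i\partial_t\psi^\theta+\Delta_\omega\psi^\theta=P_{\le K}\bigl(|\psi^\theta|^2\psi^\theta\bigr),
\qquad
\psi^\theta(0)\in P_{\le K}H^s.
\]
If this equation holds exactly, then each mode outside $\Lambda_K$ solves a homogeneous linear equation with zero datum and so vanishes. Theorem~\ref{thm:main} then applies with $r^\theta=0$. If the equation holds up to the residual \eqref{eq:res}, the theorem applies as written. Both readings are therefore covered.
\end{remark}

\begin{remark}[The modes beyond the cutoff]
The error coefficients in the proof in \cite{OOY} are defined only for $k\in\Lambda_K$, so the energy estimate there controls $P_{\le K}\psi-\psi^\theta$. Adding the bound $\|(I-P_{\le K})\psi\|_{H^s}\le M/K$ does not recover \eqref{eq:err} when $M^2T$ is small, because this term lacks the factor $M^2T$. That route needs a further estimate for the evolution of the high modes. No such step arises above, since \eqref{eq:z} and \eqref{eq:key} hold for all $k\in\Z^2$.
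\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have proved the error estimate of \cite{OOY} for the full $H^s$ error, for all $s>1$ and all $\omega,T,K>0$, with $C_s=3^{s+1}\sum_{n\in\Z^2}\langle n\rangle^{-2s}$. By \eqref{eq:key}, the only effect of the cutoff is to replace $E$ by $E+M/K$ in the Lipschitz bound for the nonlinearity. The proof uses nothing about the eigenvalues $\lambda_k$ except that they are real. An error bound that distinguishes rational from irrational tori other than through $M$ would have to use the oscillation of the interactions, which is lost when absolute values are taken.

\end{document}
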